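\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\lmo}{lmo}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Diag}{Diag}

\title{The Dimension-Free Linear Minimization Complexity\\ of Making the PDHG Step Small}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prakhya and Wang compute the projections in the primal-dual hybrid gradient method (PDHG) by Frank-Wolfe iterations with a relative tolerance. If the squared steps decay like $t^{-\alpha}$, their method brings the squared step below $\varepsilon$ with $\cO(\varepsilon^{-1-1/\alpha})$ calls to the linear minimization oracle (LMO) of a general compact convex set. We determine how far this count can be lowered for problems with affine equality constraints, when accuracy refers to the full primal-dual step and the dimension may grow polynomially in $1/\varepsilon$.
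(1) There are semidefinite programs on which every run of their method takes $\Theta(\varepsilon^{-1/\alpha})$ outer iterations and the iterates span $\Omega(\varepsilon^{-1-1/\alpha})$ new directions, whatever the warm start.
(2) A single-loop method needs only $\cO(\varepsilon^{-1}\log^2(1/\varepsilon))$ exact LMO calls, with no decay assumption.
(3) Every randomized algorithm needs $\Omega(\varepsilon^{-1}\log^2(1/\varepsilon))$ LMO calls on some compact convex set, so the squared logarithm is necessary.
The same arguments determine, up to a constant factor, the dimension-free complexity of finding a nearly stationary point of a Lipschitz convex function from exact subgradients.
\end{abstract}

\section{Introduction}
The subject of this paper is the number of linear minimizations needed for the problem
\begin{equation}\tag{P}\label{P}
\text{minimize}\quad f(x)\quad\text{subject to}\quad x\in\cH\quad\text{and}\quad\cA x=b.
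\end{equation}
Here $f$ is convex with an $L$-Lipschitz gradient, $\cH$ is a compact convex subset of a Euclidean space, and $\cA$ is linear. We assume that \eqref{P} is feasible. When $\cH$ is a spectrahedron $\{X\succeq0:\Tr X=R\}$, this is a trace-constrained semidefinite program (SDP), and the linear minimization oracle
\[
\lmo(v)\in\arg\min_{s\in\cH}\ip{v}{s}
\]
is one eigenvector computation.

Prakhya and Wang \cite{PW} solve \eqref{P} by the iteration
\begin{equation}\tag{Inexact PDHG}\label{pdhg}
\begin{aligned}
x_{t+1}&=\proj^{(\epsilon_t)}_{\cH}\big(x_t-\tau\nabla f(x_t)-\tau\cA^\top y_t\big),\\
y_{t+1}&=y_t+\sigma\big(\cA(2x_{t+1}-x_t)-b\big).
\end{aligned}
\end{equation}
Each projection is computed by a Frank-Wolfe method, up to an error $\epsilon_t$ proportional to the squared step. Assuming that the squared primal step equals $C/(t+1)^\alpha$ with $\alpha>1$, they show that it falls below $\varepsilon$ after $\cO(\varepsilon^{-1-1/\alpha})$ LMO calls \cite[Theorem 4]{PW}. This is the product of $\varepsilon^{-1/\alpha}$ outer iterations and $1/\varepsilon$ calls per projection. Consecutive projections are almost the same problem, so one may hope that warm starts remove much of this work.

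To compare arbitrary algorithms, we call a pair $z=(x,y)$ \emph{$\varepsilon$-accurate} if the full primal-dual PDHG step from $z$ has squared length at most $\varepsilon$. The dual step has to be included, because the primal step vanishes whenever $x$ minimizes the Lagrangian at $y$, even if $x$ is infeasible. We prove three results.
\begin{enumerate}
\item \emph{Warm starts do not remove the product} (Theorem~\ref{thm:pdhg}). For every $T$ between a large constant and a small multiple of $1/\varepsilon$, there are an SDP and a starting point for which every run takes $\Theta(T)$ outer iterations and the ranges of the iterates span $\Omega(T/\varepsilon)$ new directions. We prescribe the number of outer iterations, for instance $T\approx\varepsilon^{-1/\alpha}$, and not a power law for each step.
\item \emph{A different outer method does remove it} (Theorem~\ref{thm:upper}). Frank-Wolfe steps of constant size, combined with geometrically decreasing dual steps, give an $\varepsilon$-accurate pair after $\cO(\varepsilon^{-1}\log^2(1/\varepsilon))$ exact LMO calls on every instance of \eqref{P}.
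\item \emph{No further improvement is possible for general sets} (Theorem~\ref{thm:lower}). Every randomized algorithm that sees $\cH$ only through the LMO needs $\Omega(\varepsilon^{-1}\log^2(1/\varepsilon))$ calls. This holds with a linear objective, bounded data, a bounded dual solution and Slater's condition.
\end{enumerate}
The third result is our main contribution. Its hard set is not a spectrahedron, and both lower bounds use a dimension polynomial in $1/\varepsilon$. The construction also gives a tight bound for near-stationarity in nonsmooth convex minimization (Corollary~\ref{cor}).

\textbf{Organization}: Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes the error model and the oracle model. Section~\ref{sec:pdhg} proves the lower bound for \eqref{pdhg}. Section~\ref{sec:upper} analyzes the single-loop method, and Section~\ref{sec:lower} proves that it is optimal.

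\section{Related Works}\label{sec:related}
\subsection{Exact and Inexact PDHG}
PDHG \cite{CP} is a proximal point method in a suitable metric \cite{HY}. The errors in \cite{PW} are the type-2 errors of \cite{RC}, and their relative tolerance is of the kind introduced in \cite{SS}. Jiang \cite{Ji} proves local linear convergence of exact PDHG on strictly complementary SDPs and gives a sublinear example.

For the spectrahedron, \cite{PW} also obtain a count of $\cO(\varepsilon^{-1/\alpha}\log(1/\varepsilon))$ when the inner solver of \cite{Ga} converges linearly; see \cite{Ga2} for a later solver. The constant in that count depends on ranks and eigengaps. Theorem~\ref{thm:pdhg} shows that $T$ outer iterations cannot in general be implemented with $\cO(T\log(1/\varepsilon))$ eigenvectors.

\subsection{Conditional Gradient Methods and Their Lower Bounds}
Methods that alternate Frank-Wolfe steps with dual steps appear in \cite{GPL,YTFUC}. The guarantee in \cite{YTFUC} is $\cO(k^{-1/2})$ for the objective error and the infeasibility after $k$ calls. For our criterion we drive the Lagrangian gap down to the order of the \emph{squared} infeasibility. Our method borrows averaged affine minorants from \cite{La}. On the dual side, it combines subgradient aggregation \cite{Ki} with geometric step sizes \cite{Go}.

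The classical $\Omega(1/\varepsilon)$ lower bounds for LMO methods count atoms \cite{Ja,La}, and the last step in the proof of Theorem~\ref{thm:pdhg} is an argument of this type. The recent lower bounds of \cite{GL,Po} concern the objective error over strongly convex sets, without affine constraints.

\subsection{Small Subgradients of Convex Functions}
For linear $f$, our criterion asks for near-stationarity in the nonsmooth dual problem. Davis and Drusvyatskiy \cite{DD} reach Moreau gradient norm $\eta$ with $\eta^{-2}$ subgradients, up to a polylogarithmic factor. They adapt the recursive regularization of \cite{AZ}, whose overhead is a cubed logarithm. So the power of $\varepsilon$ in Theorem~\ref{thm:upper} is to be expected.

The closest lower bound that we know has a single logarithmic factor and is proved for noisy gradients \cite{FS}; see also \cite{KS} for Goldstein stationarity. We are not aware of an earlier lower bound with a squared logarithm. The way we hide coordinates from the algorithm is standard \cite{NY,WS,CDHS}. The new ingredient is the convex function of Section~\ref{sec:cost}.

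\section{Preliminaries}\label{sec:prelim}
\textbf{Notation and terminology:}\quad Unmarked norms are Euclidean or Frobenius, and $\norm{\cA}$ is the operator norm. The diameters of $\cH$ and $\cA\cH$ are $D$ and $D_\cA$. The Lagrangian and its gap are
\[
\cL(x,y)=f(x)+\ip{y}{\cA x-b},\qquad \Gamma(x,y)=\cL(x,y)-\min_{s\in\cH}\cL(s,y).
\]
The step sizes always satisfy $\tau L+\tau\sigma\norm{\cA}^2<1$. For $z=(x,y)$, let
\[
\norm{z}_Z^2=\norm{x}^2/\tau+\norm{y}^2/\sigma,\qquad \norm{z}_M^2=\norm{z}_Z^2-2\ip{\cA x}{y}.
\]
These are equivalent Euclidean norms, since $(1-\sqrt{\tau\sigma}\norm{\cA})\norm{z}_Z^2\le\norm{z}_M^2\le2\norm{z}_Z^2$.

\subsection{Inexact Projections and the Residual}
\begin{definition}[Admissible Run]
We write $x=\proj^{(\epsilon)}_\cH(v)$ if $x\in\cH$ and $\ip{x-v}{x-s}\le\tau\epsilon$ for all $s\in\cH$. Given $\rho\in[0,1)$, a run of \eqref{pdhg} is \textbf{admissible} if $2\epsilon_t\le\rho\norm{z_{t+1}-z_t}_M^2$ for all $t$.
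\end{definition}
By Young's inequality, the tolerance schedule of \cite{PW} with parameters $\rho_1,\rho_2<1$ is admissible with $\rho=\max\{\rho_1,\rho_2\}$.

\begin{definition}[Residual]
If $\bar z$ is obtained from $z$ by one exact PDHG step, we put $\res(z)=\norm{\bar z-z}_Z^2$. The pair $z$ is $\varepsilon$-accurate if $\res(z)\le\varepsilon$.
\end{definition}

\begin{lemma}\label{lem:close}
If $z^+$ is obtained from $z$ by one step with error $\epsilon$, then $\norm{z^+-\bar z}_M^2=\norm{x^+-\bar x}^2/\tau\le\epsilon$.
\end{lemma}
\begin{proof}
Let $v$ be the point being projected. Add $\ip{x^+-v}{x^+-\bar x}\le\tau\epsilon$ and $\ip{\bar x-v}{\bar x-x^+}\le0$ to get the inequality. The equality follows from $y^+-\bar y=2\sigma\cA(x^+-\bar x)$.
\end{proof}
In particular, an admissible step has the length of the exact step up to a constant factor, so either may be used to measure accuracy.

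\begin{lemma}\label{lem:res}
If $x\in\cH$, then $\res(x,y)\le18\,\Gamma(x,y)+2\sigma\norm{\cA x-b}^2$.
\end{lemma}
\begin{proof}
Let $p=\bar x-x$. The projection inequality and smoothness give
\[
\norm{p}^2/\tau\le-\ip{\nabla_x\cL(x,y)}{p}\le\Gamma(x,y)+\tfrac L2\norm{p}^2,
\]
so $\norm p^2/\tau\le2\Gamma(x,y)$. The dual step contributes $\sigma\norm{\cA x-b+2\cA p}^2\le2\sigma\norm{\cA x-b}^2+16\Gamma(x,y)$.
\end{proof}

\subsection{Oracle Model}
An \emph{LMO algorithm} knows $f$, $\cA$, $b$ and one point of $\cH$. It may use randomness and call the LMO adaptively at arbitrary vectors. Only these calls are counted, and the output is unrestricted. We use two standard guarantees.

\begin{lemma}[{\cite[Theorems 1 and 2]{Ja}}]\label{lem:fw}
With $N$ LMO calls, the Frank-Wolfe algorithm finds $x\in\cH$ with $\frac12\norm{\cA x-b}^2\le2D_\cA^2/N$. For any $v$, it finds a point $\proj^{(\epsilon)}_\cH(v)$ with $\cO(1+D^2/(\tau\epsilon))$ calls.
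\end{lemma}

\section{A Lower Bound for Inexact PDHG}\label{sec:pdhg}
We first show that an admissible run stays close to an exact one.

\begin{lemma}\label{lem:compare}
Let $f=0$. Let $(z_t)$ be an admissible run and $(z_t^*)$ an exact run, with steps $\Delta_t$ and $\Delta_t^*$. Then $d_t=z_t-z_t^*$ satisfies
\[
\norm{d_{t+1}}_M^2-\norm{d_t}_M^2\le\rho\norm{\Delta_t}_M^2-\norm{\Delta_t-\Delta_t^*}_M^2\le\tfrac{\rho}{1-\rho}\norm{\Delta_t^*}_M^2.
\]
\end{lemma}
\begin{proof}
Write $d_t=(p_t,q_t)$. Since $q_{t+1}-q_t=\sigma\cA(2p_{t+1}-p_t)$, we have
\[
\ip{d_t-d_{t+1}}{d_{t+1}}_M=\ip{(p_t-p_{t+1})/\tau-\cA^\top q_t}{p_{t+1}}.
\]
Adding the projection inequalities of the two runs shows that this is at least $-\epsilon_t$, which gives the first bound. Maximizing over $\Delta_t$ gives the second.
\end{proof}

Our SDP has two blocks. A slow rotation in the first block keeps the method running, while the second block forces it to keep producing new vectors.

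\begin{theorem}\label{thm:pdhg}
Fix $\tau,\sigma>0$ with $\tau\sigma<1$, and $\rho\in[0,1)$. There are $c,C>0$ such that the following holds for every $\varepsilon>0$ and every integer $T$ with $C\le T\le c/\varepsilon$. There is an SDP of order $\lceil T/\varepsilon\rceil+3$ with $f=0$, $R=4$, $\norm\cA=1$ and a positive definite feasible point, and there is a starting point within distance $C$ of a saddle point, such that for every admissible run from this point:
\begin{enumerate}
\item[(i)] the first $t$ with $\norm{z_{t+1}-z_t}_Z^2\le\varepsilon$ lies in $[T,CT]$;
\item[(ii)] $\dim(\range X_0+\dots+\range X_T)\ge\rank X_0+cT/\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Lambda$ be a large constant to be chosen, and put
\[
n=\lceil T/\varepsilon\rceil,\quad k=\lceil1/(T\varepsilon)\rceil,\quad a^2=\Lambda T\varepsilon,\quad\omega^2=\frac{16}{\sigma\Lambda T},\quad\chi=\tau\sigma\omega^2.
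\]
We take $c\le1/\Lambda$, so that $a\le1$, and $\Lambda$ large enough that $\omega\le1$. For $X$ of order $n+3$, let $V(X)$ be its trailing $n\times n$ block and let $\xi(X)=\sqrt2(X_{12}+\mathrm iX_{13})\in\mathbb C\cong\R^2$. Define
\[
\cA X=(\omega\xi(X),V(X)),\qquad b=(0,I_n/n),
\]
and write $y=(\zeta,Y)$. Then $\norm\cA=1$, and $z^\star=(\Diag(I_3,I_n/n),0)$ is a saddle point.

Let $\lambda=1-\chi+\mathrm i\sqrt{\chi(1-\chi)}$. It satisfies
\[
|\lambda|^2=1-\chi,\quad|1-\lambda|^2=\chi,\quad|2\lambda-1|=1,\quad(1-\lambda)^2=-\chi(2\lambda-1).
\]
Let $z_t^*$ agree with $z^\star$, except that $\xi_t^*=a\lambda^t$ and $\zeta_t^*=(1-\lambda)\xi_t^*/(\tau\omega)$. The primal matrices lie in $\cH$, and
\[
\xi^*_{t+1}=\xi_t^*-\tau\omega\zeta_t^*,\qquad\zeta^*_{t+1}=\zeta_t^*+\sigma\omega(2\xi^*_{t+1}-\xi_t^*).
\]
Hence $(z_t^*)$ is an exact run, with $\norm{\Delta_t^*}_Z^2\le2\chi a^2/\tau=32\varepsilon$.

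The starting point $z_0$ is $z_0^*$ with the block $I_n/n$ replaced by $\Diag(I_k/k,0)$. Then $\norm{d_0}^2\le T\varepsilon$, and Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:dev}
\norm{d_t}^2\le C_1T\varepsilon\qquad(0\le t\le T),
\end{equation}
where $C_1$ does not depend on $\Lambda$. Choose $\Lambda\ge144C_1$, and large enough that $|\lambda|^T>1/2$. Then $\norm{d_t}\le a/12$.

For $t<T$ we obtain $|2\xi_{t+1}-\xi_t|>a/2-a/4=a/4$. The dual step alone therefore gives $\norm{\Delta_t}_Z^2>\sigma\omega^2a^2/16=\varepsilon$. On the other hand, Lemma~\ref{lem:compare} with the constant run $z^\star$ gives $(1-\rho)\sum_t\norm{\Delta_t}_M^2\le\norm{z_0-z^\star}_M^2=\cO(T\varepsilon)$. This proves (i).

For (ii), let $V_t=V(X_t)$ and $Q=\sum_{t=1}^TV_t+V_T-V_0$. Summing the dual updates gives $Y_T=\sigma(Q-TI_n/n)$. By \eqref{eq:dev} and $T^2/n\le T\varepsilon$, we get $\norm Q^2\le C_2T\varepsilon$ for a constant $C_2$. The leading $3\times3$ block of $X_t$ has trace at most $3+\sqrt3a/12$, so $\Tr V_t\ge1/2$ and $\Tr Q\ge T/4$. Thus
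\[
\rank Q\ge\frac{(\Tr Q)^2}{\norm Q^2}\ge\frac{T}{16C_2\varepsilon}.
\]
Finally, $Q$ is a block of a linear combination of $X_0,\dots,X_T$, and $\rank X_0=k+3$ is at most half of this bound when $C$ is large.
\end{proof}

The inner solvers in \cite{PW}, including the spectral warm start, produce matrices whose ranges are spanned by $\range X_0$ and the vectors returned by an eigensolver. With $T=\lceil\varepsilon^{-1/\alpha}\rceil$ and $\alpha>1$, any such solver needs $\Omega(\varepsilon^{-1-1/\alpha})$ vectors, even if it stores all of them. With $T=\lfloor c/\varepsilon\rfloor$ it needs $\Omega(\varepsilon^{-2})$.

\section{A Single-Loop Method}\label{sec:upper}
Choose $x_0\in\cH$, $y_0$, $\theta\in(0,1)$ and $\mu_0>0$. Put $\mu_k=\mu_0(1-\theta)^{-k}$ and $w_0=\nabla f(x_0)$, and iterate
\begin{equation}\tag{Single Loop}\label{alg}
\begin{aligned}
y_{k+1}&=y_k+(\theta/\mu_k)(\cA x_k-b),\\
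w_{k+1}&=(1-\theta)w_k+\theta\nabla f(x_k),\\
s_k&=\lmo(w_{k+1}+\cA^\top y_{k+1}),\\
x_{k+1}&=(1-\theta)x_k+\theta s_k.
\end{aligned}
\end{equation}
Let $\ell_0$ be the linearization of $f$ at $x_0$, and let
\[
\ell_{k+1}=(1-\theta)\ell_k+\theta\big(f(x_k)+\ip{\nabla f(x_k)}{\cdot-x_k}\big).
\]
Then $\ell_k$ is an affine minorant of $f$ with gradient $w_k$, so
\[
\Gamma_k:=\max_{s\in\cH}\big\{f(x_k)-\ell_k(s)+\ip{y_k}{\cA(x_k-s)}\big\}\ \ge\ \Gamma(x_k,y_k).
\]

\begin{lemma}\label{lem:potential}
The quantity $\Phi_k=\frac12\norm{\cA x_k-b}^2+\mu_k\Gamma_k$ satisfies
\[
\Phi_{k+1}\le\Phi_k+\tfrac{\theta^2}{2}\big(\norm{\cA(s_k-x_k)}^2+\mu_{k+1}L\norm{s_k-x_k}^2\big).
\]
\end{lemma}
\begin{proof}
Write $r=\cA x_k-b$ and $p=s_k-x_k$. The maximum defining $\Gamma_{k+1}$ is attained at $s_k$. Using $f(x_{k+1})\le f(x_k)+\theta\ip{\nabla f(x_k)}{p}+\frac{L\theta^2}{2}\norm p^2$, we get
\begin{align*}
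\Gamma_{k+1}&\le(1-\theta)\big(f(x_k)-\ell_k(s_k)-\ip{y_{k+1}}{\cA p}\big)+\tfrac{L\theta^2}{2}\norm p^2\\
&\le(1-\theta)\big(\Gamma_k-\tfrac{\theta}{\mu_k}\ip{r}{\cA p}\big)+\tfrac{L\theta^2}{2}\norm p^2.
\end{align*}
Multiply by $\mu_{k+1}$ and add the identity $\frac12\norm{\cA x_{k+1}-b}^2=\frac12\norm r^2+\theta\ip r{\cA p}+\frac{\theta^2}2\norm{\cA p}^2$. The inner products cancel.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $N\ge2$ and $G_f=\max_{\cH}\norm{\nabla f}$. Obtain $x_0$ from the first part of Lemma~\ref{lem:fw}, and run \eqref{alg} with $y_0=0$, $\mu_0=1/N$ and $\theta=1-N^{-1/N}$. After $2N$ exact LMO calls in total,
\[
\tfrac12\norm{\cA x_N-b}^2+\Gamma(x_N,y_N)\le\frac{D_\cA^2(4+\log^2N)+LD^2\log N+2G_fD}{2N}.
\]
Hence $\cO(\varepsilon^{-1}\log^2(1/\varepsilon))$ calls give an $\varepsilon$-accurate pair. The constant depends only on $\sigma$, $D_\cA$, $LD^2$ and $G_fD$.
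\end{theorem}
\begin{proof}
We have $\Phi_0\le(2D_\cA^2+G_fD)/N$, $\mu_N=1$, $\sum_{k=1}^N\mu_k\le1/\theta$ and $\theta\le(\log N)/N$. Sum the inequality of Lemma~\ref{lem:potential} over $k<N$, and apply Lemma~\ref{lem:res}.
\end{proof}

\section{A Lower Bound for All LMO Algorithms}\label{sec:lower}
The hard set will be generated by nonnegative vectors $g$, each carrying a convex cost $I(g)$. We need two properties. First, replacing the tail of $g$ by one large coordinate must never increase the cost; this lets the oracle reveal one coordinate per call. Second, when $g$ is short, the replacement must save at least a constant times $e^{-\cO(\sqrt N\norm g)}$; this keeps nearly feasible points from having a small Lagrangian gap.

\subsection{The Cost Function}\label{sec:cost}
Let $\phi$ equal $0$ on $(-\infty,-1]$, $3(u+1)^2-2(u+1)^3$ on $[-1,0]$, and $1$ on $[0,\infty)$. Let $\psi(u)=\phi(u)\max\{1-u,0\}^2$, which vanishes outside $(-1,1)$. Then
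\[
\psi\le4\phi,\qquad\phi\le\psi\ \text{ on }(-\infty,0],\qquad\psi\ge\tfrac14\ \text{ on }[-\tfrac12,\tfrac12],\qquad\psi''=2\ \text{ on }(0,1).
\]
Let $B\ge1$ be a Lipschitz constant for $\phi'$ and $\psi'$. Since $\phi,\psi\ge0$, we have $\phi'^2\le2B\phi$ and $\psi'^2\le2B\psi$. Put $q=1/(40B)$.

Fix an integer $N$ and $\gamma\in(0,1/2]$. Let $\nu$ be the geometric distribution $\nu_j=\gamma(1-\gamma)^{j-1}$ on $j\ge1$. For $g\in\R_+^N$, let $S_j=g_1+\dots+g_{\min\{j,N\}}$, with $S_0=0$. For integers $d\ge0$, define
\[
P_d=\sum_{j\ge1}\nu_j\psi(S_j-d),\qquad Q_d=\sum_{j\ge1}\nu_j\phi(S_j-d),\qquad W_d=\prod_{0\le l<d}\frac{q^2P_l}{4Q_l},
\]
with the convention $0/0=0$. The cost is
\[
I(g)=\sum_{d\ge0}I_d(g),\qquad I_d=W_dP_d.
\]
Thus $P_d$ measures the time that the partial sums spend near level $d$. If they jump over a level, all later terms vanish. From $P_d\le4Q_d$ and $P_{d+1}\le4Q_d$ we get
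\begin{equation}\label{eq:decay}
W_{d+1}\le q^2W_d,\qquad I_{d+1}\le q^2I_d.
\end{equation}
It follows that $0\le I\le2$. Moreover $I(0)=1$, and $\psi(u)\ge1-2u$ for $u\ge0$ gives
\begin{equation}\label{eq:slope}
I(g)\ge1-2\sum_{j=1}^N(1-\gamma)^{j-1}g_j.
\end{equation}

\begin{lemma}\label{lem:convex}
The function $I$ is continuous and convex on $\R_+^N$.
\end{lemma}
\begin{proof}
On a bounded set, only the terms $I_0,\dots,I_{\bar d}$ can be nonzero, for some $\bar d$. The term $I_d$ is continuous wherever $P_0,\dots,P_d>0$. Elsewhere it is continuous because $0\le I_d\le P_l$ for all $l\le d$.

For convexity, add the same constant $\iota>0$ to every $P_l$ and $Q_l$, and keep only the terms $d\le\bar d$. The inequalities $P_l\le4Q_l$ and \eqref{eq:decay} remain true. By the argument just given, the modified sum converges to $I$ as $\iota\to0$. So it suffices to prove that the modified sum is convex, and we keep the same notation for it.

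Restrict to a segment, and let dots denote derivatives along it. The sum is continuously differentiable, and twice differentiable except at finitely many points. At any other point, put
\[
E_l=\sum_{j:\ l\le S_j<l+1}\nu_j\dot S_j^2,\qquad E_{-1}=0,\qquad e_l=\frac{E_l+E_{l-1}}{P_l}.
\]
The properties of $\phi$ and $\psi$, the Cauchy-Schwarz inequality and $P_l\le4Q_l$ give
\[
\ddot P_l\ge2E_l-BE_{l-1},\quad
\frac{|\ddot P_l|}{P_l}\le Be_l,\quad
\frac{\dot P_l^2}{P_l^2}\le2Be_l,\quad
\frac{|\ddot Q_l|}{Q_l}\le4Be_l,\quad
\frac{\dot Q_l^2}{Q_l^2}\le8Be_l.
\]
Differentiate $\log W_d$ twice, and note that $\ddot W_d/W_d$ is at least this second derivative. We obtain
\[
\frac{|\dot W_d|}{W_d}\le3\sqrt{2B}\sum_{l<d}\sqrt{e_l},\qquad\frac{\ddot W_d}{W_d}\ge-7B\sum_{l<d}e_l.
\]
The product rule now yields
\begin{equation}\label{eq:second}
\ddot I_d\ge2W_dE_d-BW_dE_{d-1}-7B\sum_{l<d}I_de_l-12B\sum_{l<d}I_d\sqrt{e_de_l}.
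\end{equation}
Let $\mathcal E=\sum_dW_dE_d$ and $J_l=I_le_l=W_l(E_l+E_{l-1})$. By \eqref{eq:decay}, we have $\sum_dW_dE_{d-1}\le q\mathcal E$ and $\sum_lJ_l\le2\mathcal E$. For $l<d$ we also have
\[
I_de_l\le q^{2(d-l)}J_l,\qquad I_d\sqrt{e_de_l}\le q^{d-l}\,\frac{J_d+J_l}{2}.
\]
Since $\sum_{k\ge1}q^k\le2q$, each of these two expressions sums to at most $4q\mathcal E$ over all pairs $l<d$. Summing \eqref{eq:second} gives $\sum_d\ddot I_d\ge(2-77Bq)\mathcal E\ge0$.
\end{proof}

For $1\le i\le N$, write $g^{[i]}=(g_1,\dots,g_{i-1},3,0,\dots,0)$.

\begin{lemma}\label{lem:jump}
For all $g\in\R_+^N$, $i\le N$ and $d\ge0$,
\[
I_d(g)-I_d(g^{[i]})\ge W_d(g)\sum_{j\ge i}\nu_j\psi(S_j(g)-d)\ge0.
\]
\end{lemma}
\begin{proof}
Let $d^*=\lceil S_{i-1}\rceil+1$. The partial sums of $g^{[i]}$ are at most $d^*-1$ for $j<i$, and at least $d^*+1$ for $j\ge i$. So $P_{d^*}(g^{[i]})=0$, and $I_d(g^{[i]})=0$ for all $d\ge d^*$. This proves the claim for such $d$. For $l<d^*$ we have
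\[
P_l(g^{[i]})=\sum_{j<i}\nu_j\psi(S_j(g)-l)\le P_l(g),\qquad Q_l(g^{[i]})\ge Q_l(g).
\]
Hence $W_d(g^{[i]})\le W_d(g)$ for $d<d^*$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:gap}
If $g\in\R_+^N$ and $\norm g\le1/4$, then
\[
I(g)-I(g^{[N]})\ge\tfrac14(1-\gamma)^N\,(q^2/20)^{\sqrt N\norm g+1}\,e^{-16\norm g^2/\gamma}.
\]
\end{lemma}
\begin{proof}
Let $d=\lfloor S_N+1/2\rfloor\le\sqrt N\norm g+1$. Since $\psi(S_N-d)\ge1/4$, Lemma~\ref{lem:jump} shows that the left side is at least $\frac14(1-\gamma)^NW_d$.

For $l<d$, the indices $j\ge1$ with $l\le S_j<l+1/2$ form a finite interval, of length $m_l$ say. Every coordinate of $g$ is at most $1/4$, so the coordinates in this interval sum to at least $1/4$. Their squares therefore sum to at least $1/(16m_l)$. The intervals are disjoint, so $\sum_{l<d}1/m_l\le16\norm g^2$.

Let $p_l=\nu\{j:S_j\ge l\}$. Then $Q_l\le P_l+p_l$ and $P_l\ge\frac14(1-e^{-\gamma m_l})p_l$. Consequently
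\[
\frac{Q_l}{P_l}\le5+\frac{4}{\gamma m_l}\le5e^{1/(\gamma m_l)}.
\]
Multiplying these bounds gives $W_d\ge(q^2/20)^de^{-16\norm g^2/\gamma}$.
\end{proof}

\subsection{The Hard Instance}
Write $x=(v,h)\in\R^m\times\R$, and take
\begin{equation}\label{eq:data}
f(x)=h,\qquad\cA x=-v,\qquad b=0.
\end{equation}
With $F(y)=\max_{(v,h)\in\cH}\{\ip yv-h\}$, the gap is $\Gamma(x,y)=h-\ip yv+F(y)$. Call $\cH$ \emph{normalized} if
\begin{itemize}
\item it lies in $\{\norm v\le5\}\times[0,12]$ and contains the known point $(0,12)$;
\item it has a feasible interior point;
\item $F$ has a minimizer, that is, a dual solution, of norm at most $2$.
\end{itemize}

\begin{theorem}\label{thm:core}
There is an absolute constant $C_0>0$ with the following property. Let $0<\eta\le1/16$, let $N\ge\eta^{-2}$ be an integer, and let
\[
0<\delta<\eta\,e^{-C_0\eta\sqrt N}.
\]
There is a dimension $m$, polynomial in $N$ and $1/\delta$, in which the following holds for every LMO algorithm that makes fewer than $N$ calls and returns a vector $y$. For some normalized $\cH$ and some exact LMO for it, with probability at least $2/3$, no $x\in\cH$ satisfies both $\norm{\cA x-b}\le\eta$ and $\Gamma(x,y)\le\delta$.
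\end{theorem}
\begin{proof}
\emph{Construction.} Put
\[
\gamma=\frac{\eta}{\sqrt N},\quad\beta=\frac{\sqrt\gamma}{2},\quad\xi=\frac{\delta}{2N^{3/2}},\quad\xi'=\frac{\xi}{8\sqrt N},\quad m=N+\Big\lceil\frac{432N^2}{\xi'^2}\Big\rceil.
\]
Note that $\beta\le\eta/2$ and $(N+1)\xi\le\delta\le\eta$. Let $G_i=\{g^{[i]}:g\in\R_+^N,\ \norm g\le1\}$ for $i\le N$, and let $G_{N+1}=\{0\}$. A vector $g\in G_i$ has norm at most $4$, and we give it the cost $c_i(g)=\beta I(g)+i\xi\in[0,1]$.

Let $U$ be a uniformly random $m\times N$ matrix with orthonormal columns $U_1,\dots,U_N$. Let $\cH$ be the convex hull of the points $(Ug,c_i(g))$, for $g\in G_i$ and $i\le N+1$, together with the \emph{lid} $\{(v,12):\norm v\le5\}$. This set is compact and has a feasible interior point. We have
\[
F(y)=\max\Big\{5\norm y-12,\ \max_iF_i(U^\top y)\Big\},\qquad F_i(u)=\max_{g\in G_i}\{\ip gu-c_i(g)\}.
\]
In particular, $F\ge-c_{N+1}(0)\ge-3\eta/2$.

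Let $u^\star_j=-2\beta(1-\gamma)^{j-1}-N\xi$, so that $\norm{u^\star}\le2$. For $i\le N$, the coordinates of any $g\in G_i$ sum to at least $3$. So \eqref{eq:slope} gives $F_i(u^\star)\le-\beta-3N\xi\le-c_{N+1}(0)$. Thus $Uu^\star$ minimizes $F$, and $\cH$ is normalized.

\emph{The oracle.} A call asks for a maximizer of $\ip yv-\lambda h$ over $\cH$. If $\lambda\le0$ or $\norm y>12\lambda$, the oracle returns the lid point $(5y/\norm y,12)$, or $(0,12)$ if $y=0$. This answer is correct and does not depend on $U$. Otherwise we rescale so that $\lambda=1$ and $\norm y\le12$. The oracle then returns that lid point if it is optimal. If it is not, the oracle takes the least $i$ with $F_i(U^\top y)=F(y)$ and the lexicographically least maximizer in $G_i$.

Suppose that $k\le N$ and $|u_j|\le\xi'$ for all $j\ge k$. If $i>k$ and $g\in G_i$, then $g^{[k]}\in G_k$, and Lemma~\ref{lem:jump} gives $c_i(g)-c_k(g^{[k]})\ge\xi$. Also $|\ip{g-g^{[k]}}{u}|\le(3+4\sqrt N)\xi'<\xi$. Therefore
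\begin{equation}\label{eq:chain}
F_i(u)<F_k(u)\qquad\text{for all }i>k.
\end{equation}

\emph{Each call reveals at most one column.} Fix the random bits of the algorithm. We may assume that it makes exactly $N-1$ calls, and we regard its output as call number $N$, with $\lambda=1$. Consider the modified run in which call $k$ is answered using only the lid and $G_1,\dots,G_k$. Let $y_k$ be its rescaled query, or $0$ if the call was of the first kind above.

The vector $y_k$ depends only on $U_1,\dots,U_{k-1}$. Given these columns, each $U_j$ with $j\ge k$ is uniform on the unit sphere of their orthogonal complement. Hence $\mathbb E\ip{U_j}{y_k}^2\le144/(m-N)$. By Markov's inequality and a union bound, with probability at least $2/3$ we have $|\ip{U_j}{y_k}|\le\xi'$ for all $k\le j\le N$. On this event, \eqref{eq:chain} and induction show that the true run equals the modified run. Its output then satisfies
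\begin{equation}\label{eq:out}
\norm y>12\quad\text{or}\quad|\ip{U_N}{y}|\le\xi'.
\end{equation}
By averaging, there is a fixed $U$ for which \eqref{eq:out} has probability at least $2/3$ over the random bits.

\emph{Such an output fails.} Assume \eqref{eq:out}, and suppose that $x=(v,h)\in\cH$ has $\norm v\le\eta$ and $\Gamma(x,y)\le\delta$. From $5\norm y-12\le F(y)\le\eta\norm y+\delta$ we get $\norm y\le3$. So $u=U^\top y$ has $|u_N|\le\xi'$.

Write $x=(1-p)(Ug,h_1)+p(v',12)$, where $(v',12)$ is in the lid and $(Ug,h_1)$ is a convex combination of the other generating points. Then $g\ge0$, and Lemma~\ref{lem:convex} gives $h_1\ge\beta I(g)$. Moreover
\[
12p\le h\le\delta+\ip yv-F(y)\le6\eta,\qquad\text{so}\qquad\norm g\le\frac{\eta+5p}{1-p}\le4\eta.
\]
The function $\Gamma(\cdot,y)$ is affine and nonnegative on $\cH$, so it is at most $2\delta$ at $(Ug,h_1)$. Since $g^{[N]}\in G_N$,
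\begin{align*}
2\delta\ge h_1-\ip ug+F_N(u)&\ge\beta\big(I(g)-I(g^{[N]})\big)-N\xi+(3-g_N)u_N\\
&\ge\beta\big(I(g)-I(g^{[N]})\big)-\delta.
\end{align*}
Let $K=\eta\sqrt N\ge1$. We have
\[
(1-\gamma)^N\ge e^{-2K},\qquad\sqrt N\norm g\le4K,\qquad\norm g^2/\gamma\le16K,\qquad\beta=\frac{\eta}{2\sqrt K}.
\]
Lemma~\ref{lem:gap} now gives $\delta\ge\eta e^{-C_0K}$ for an absolute constant $C_0$. This contradicts the assumption on $\delta$.
\end{proof}

\subsection{Application to the PDHG Residual}
\begin{theorem}\label{thm:lower}
Fix $\tau,\sigma>0$ with $\tau\sigma<1$. There are $c,\varepsilon_0>0$ such that, for every $\varepsilon\le\varepsilon_0$, the following holds in some dimension polynomial in $1/\varepsilon$. Suppose that an LMO algorithm returns an $\varepsilon$-accurate pair for the data \eqref{eq:data} with probability at least $1/2$, for every normalized $\cH$ and every exact LMO. Then it makes at least $c\,\varepsilon^{-1}\log^2(1/\varepsilon)$ calls in the worst case.
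\end{theorem}
\begin{proof}
Let $z=(x,y)$ be the output. By Lemma~\ref{lem:fw}, another $\cO(1/\varepsilon)$ calls give the primal update $x^+$ from $z$ with error $\varepsilon$. Put $(w_v,w_h)=(x^+-x)/\tau$, and return $y'=(y-w_v)/(1+w_h)$, or $0$ if $w_h=-1$.

Suppose that $\res(z)\le\varepsilon$. Then $\norm{\bar x-x}\le\sqrt{\tau\varepsilon}$ and $\norm{\cA(2\bar x-x)}\le\sqrt{\varepsilon/\sigma}$. Lemma~\ref{lem:close} gives $\norm{x^+-\bar x}\le\sqrt{\tau\varepsilon}$. Hence $|w_h|\le1/2$ for small $\varepsilon$, and
\[
\norm{\cA x^+}\le\eta:=(\sigma^{-1/2}+2\tau^{1/2})\sqrt\varepsilon.
\]
The inequality defining $x^+$ reads $(1+w_h)\ip{(-y',1)}{x^+-s}\le\varepsilon$ for all $s\in\cH$. So $\Gamma(x^+,y')\le\delta:=2\varepsilon$.

Let $N$ be the largest integer with $C_0\eta\sqrt N<\log(\eta/\delta)$. For small $\varepsilon$, we have $\eta\le1/16$, $N\ge\eta^{-2}$ and $N=\Theta(\varepsilon^{-1}\log^2(1/\varepsilon))$. By Theorem~\ref{thm:core}, the extended algorithm makes at least $N$ calls. The $\cO(1/\varepsilon)$ additional calls are of lower order.
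\end{proof}

\subsection{Application to Nonsmooth Convex Minimization}
Let $\partial_\delta F$ denote the $\delta$-subdifferential, and let $M_\lambda F(y)=\min_u\{F(u)+\norm{u-y}^2/(2\lambda)\}$ be the Moreau envelope.

\begin{corollary}\label{cor}
Consider $G$-Lipschitz convex functions $F$ with a minimizer of norm at most $R$, in arbitrary finite dimension, given by exact values and subgradients. There is an absolute constant $c>0$ such that, for $\eta\le cG$:
\begin{enumerate}
\item[(i)] if $\delta\le c\eta R$, finding $y$ with $\operatorname{dist}(0,\partial_\delta F(y))\le\eta$ takes $\Theta\big(\frac{G^2}{\eta^2}\log^2\frac{\eta R}{\delta}\big)$ queries;
\item[(ii)] if $\lambda\eta\le cR$, finding $y$ with $\norm{\nabla M_\lambda F(y)}\le\eta$ takes $\Theta\big(\frac{G^2}{\eta^2}\log^2\frac{R}{\lambda\eta}\big)$ queries.
\end{enumerate}
The upper bounds are deterministic. The lower bounds hold for randomized algorithms with success probability $1/2$.
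\end{corollary}
\begin{proof}
(i) The function $F$ in Theorem~\ref{thm:core} is $5$-Lipschitz, and one LMO call gives its value and a subgradient. Moreover, $v\in\partial_\delta F(y)$ if and only if $\Gamma((v,h),y)\le\delta$ for some $(v,h)\in\cH$. The lower bound follows by passing to $\frac{GR}{10}F(2y/R)$.

For the upper bound, $\cO(G^2/\eta^2)$ subgradient steps give $y_0$ with $F(y_0)-\min F\le\eta R$. Run \eqref{alg} on the data \eqref{eq:data}, with $\cH$ the epigraph of $F^*$, and with
\[
x_0=(0,-\min F),\qquad\mu_0=\frac{\eta}{4R},\qquad\theta=\frac{\eta}{G\sqrt{8N}}.
\]
Each LMO call is a subgradient query, and the recursion for $(v_k,y_k)$ never uses the coordinate $h$. Lemma~\ref{lem:potential} does not need compactness, and it gives $\Phi_N\le\eta^2/4+2N\theta^2G^2=\eta^2/2$. So $\norm{v_N}\le\eta$ and $v_N\in\partial_{\Gamma_N}F(y_N)$, with $\Gamma_N\le2\eta Re^{-N\theta}$. Choose $N$ to make this at most $\delta$.

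(ii) Let $g=\nabla M_\lambda F(y)$ and $p=y-\lambda g$, so that $g\in\partial F(p)$. If $v\in\partial_\delta F(y)$, then $\lambda\ip{v-g}{g}\ge-\delta$, and hence $\norm g\le\norm v+\sqrt{\delta/\lambda}$. The upper bound follows from (i).

Conversely, the subgradient method for strongly convex functions \cite{LSB} solves the proximal subproblem at $y$ to objective error $\lambda\eta^2$ with $\cO(G^2/\eta^2)$ queries. At the resulting point $y'$, this error is at least $F(y')-F(p)-\ip g{y'-p}$. So $g\in\partial_{\lambda\eta^2}F(y')$, and the lower bound also follows from (i).
\end{proof}

\section{Conclusion}
For general compact convex sets and unrestricted dimension, making the squared PDHG step smaller than $\varepsilon$ takes $\Theta(\varepsilon^{-1}\log^2(1/\varepsilon))$ linear minimizations. Inexact PDHG with relative tolerances can need $\Omega(\varepsilon^{-2})$ eigenvectors however they are reused, so reaching the optimal count requires a change to the outer iteration.

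We leave two questions open. The analysis of \eqref{alg} assumes an exact LMO, and it would be useful to know the best count with Lanczos eigenvectors of low accuracy. We also do not know whether the squared logarithm is necessary when $\cH$ is a spectrahedron and $\norm\cA\le1$.

\end{document}
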